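\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\sw}{\mathbin{\&}}
\newcommand{\prob}[1]{\mbox{\textit{#1}}}
\newcommand{\code}{\mathit{code}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{\bf Limit Cycles and the Complexity of\\ Multi-step Fuzzy Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multi-step fuzzy inference, the conclusions of a rule base are fed back as its next premises.
We study Mamdani--Assilian rule bases over finite universes with maximum aggregation, and more generally, systems of formulae built from minimum, maximum, a $t$-norm, and truth constants.
For every $t$-norm, we prove that after $2^{O(n^4\log^2 n)}$ steps, a derivation on $n$ membership degrees consists of at most as many interleaved non-increasing sequences.
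The bound is independent of the rules, the $t$-norm, and the initial values.
We then classify the basic decision problems, on rational inputs, for every finite ordinal sum of product and {\L}ukasiewicz $t$-norms with rational endpoints.
Reachability is always PSPACE-complete.
Stability, the existence of a $k$-cycle, and convergence are PSPACE-complete if there is no product component, and EXPTIME-complete otherwise.
In the latter case, it is undecidable whether one degree ever falls below another.
Finally, for the product $t$-norm with all membership degrees treated as unknowns, stability is expressed by a finite propositional order clausal theory, and it is coNEXPTIME-complete to decide whether every solution of given order clauses yields a stable derivation.
\end{abstract}

\section{Introduction}
\label{S1}

A fuzzy controller \cite{MA75} applies its rules once to each input.
A system which is meant to reason has to apply them repeatedly, to their own conclusions.
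It then produces an infinite sequence of assignments of fuzzy sets, called a derivation, and its designer needs to know what this sequence does in the long run.

Such multi-step inference is the application for which Guller \cite{Gul23a} devised his {\it DPLL} procedure for propositional product logic.
The procedure decides the satisfiability of finite sets of order clauses, whose literals compare products of powers of atoms.
In a companion paper on G\"odel logic \cite{Gul23b}, he poses three problems about a derivation: whether it reaches given values, whether it becomes stable, and whether it enters a $k$-cycle.
There they are reduced to deduction problems, to be handled by hyperresolution.

Under the G\"odel or {\L}ukasiewicz $t$-norm, a derivation takes only finitely many values.
Under the product $t$-norm, it need not.
The assignment
\begin{equation}
\label{ex}
x:=\max(\lambda\cdot x,\mu), \qquad 0<\lambda<1,
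\end{equation}
started at $1$, becomes stable after $\lceil \log\mu/\log\lambda\rceil$ steps if $\mu>0$, and never if $\mu=0$.
So, the size of a rule base does not bound the number of steps before it becomes stable, and it is not evident that a procedure for finite theories is of any help.
Nor does a first-order encoding of time give a decision procedure by itself.
Standard first-order product logic is not arithmetical \cite{Mon01}, and the hyperresolution calculus of \cite{Gul26} is proved complete only under an infinitary condition.

We solve the three problems for the product $t$-norm, and for all finite ordinal sums with rational endpoints.
The solution rests on a theorem valid for every $t$-norm.
If rules are aggregated by maximum, and neither negation nor residuum is applied to the current values, then the inference operator $F:[0,1]^n\to[0,1]^n$ satisfies
\begin{equation}
\label{NA}
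\text{for all } x,y\in[0,1]^n \text{ and } v\in[0,1],\quad y\le x\vee v \ \Longrightarrow\ F(y)\le F(x)\vee v.
\end{equation}
We show that (\ref{NA}) alone forces every derivation to satisfy $x(t+p)\le x(t)$ for all $t\ge s$, with $s+p\le 2^{O(n^4\log^2 n)}$ (Theorem~\ref{T1}).
The time to stabilise is not bounded in terms of $n$, but the time to start descending is.
From then on, the limit is a greatest fixed point, which for finite ordinal sums can be computed without following the derivation any further (Theorem~\ref{T2}).
On rational inputs, this leads to the following classification (Theorem~\ref{T3}).
\begin{center}
\begin{tabular}{lll}
\hline
Problem & No product component & Some product component \\
\hline
reachability & PSPACE-complete & PSPACE-complete \\
stability, $k$-cycle, convergence & PSPACE-complete & EXPTIME-complete \\
one degree ever below another & PSPACE-complete & undecidable \\
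\hline
\end{tabular}
\end{center}
Since the bound of Theorem~\ref{T1} does not depend on any truth value, the computation can also be run on unknown membership degrees.
For the product $t$-norm, it then becomes a finite tree of dichotomies between products of powers.
Hence, stability is expressed by a finite order clausal theory, to which the procedure of \cite{Gul23a} applies.
Stability for some, and for all, solutions of given order clauses is NEXPTIME-complete and coNEXPTIME-complete, respectively (Theorem~\ref{T4}).

Earlier results on iterated fuzzy inference mostly concern powers of fuzzy matrices, that is, rules with one premise; see \cite{Tho77} for the minimum and \cite{Pan03} for Archimedean $t$-norms.
Nonlinear Perron--Frobenius theory shows that bounded orbits of monotone subhomogeneous maps on polyhedral cones converge to cycles of bounded length \cite{AGLN06}.
This is close to the product case, but it bounds only the period.
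For a single derivation, the existence of some $s$ and $p$ also follows from Dickson's lemma.
To our knowledge, a bound in terms of $n$ alone is new.
Our proof combines a theorem of Erd\H{o}s and Graham \cite{EG72} with a density increment in the manner of Roth \cite{Rot53}.
The fixed point computation adapts the method of Dijkstra and Knuth \cite{Knu77}; related algorithms for integer equations and absorptive semirings appear in \cite{Sei96,Naa21}.
Linear forms in logarithms are used to compare products of powers as in \cite{ESY14}.
The lower bounds use the encoding of stacks by Siegelmann and Sontag \cite{SS95}, followed by an elimination of subtraction.
The closest such argument is the proof of EXPTIME-hardness of finite-horizon value iteration in \cite{BKNPS19}.

Section~\ref{S2} defines multi-step inference and the decision problems.
Section~\ref{S3} proves the descent theorem, and Section~\ref{S4} computes the limit cycle.
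Section~\ref{S5} gives the classification, and Section~\ref{S6} the translation to order clauses.
Section~\ref{S7} concludes.
The longer proofs are given in full in the Appendix.

\subsection{Preliminaries}
\label{S1.1}

The set $\mathbb N$ contains $0$, and $\log$ is the binary logarithm.
For $A\subseteq\mathbb N$, we write $\langle A\rangle$ for the set of finite sums of elements of $A$, repetitions allowed.
Vectors are ordered coordinatewise.
The symbols $\vee$ and $\wedge$ denote maximum and minimum, and $x\vee v$ is the vector with coordinates $x_j\vee v$.
By Tarski's theorem, a monotone map $\Phi$ of a cube $[0,1]^V$ to itself has a greatest fixed point, which dominates every $f$ with $f\le\Phi(f)$.
We use three further published results.
\begin{enumerate}
\item[(F1)]
(Erd\H{o}s and Graham \cite{EG72}.)
Let $A\subseteq\{1,\dots,L\}$ have at least two elements and greatest common divisor $1$.
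Then $\langle A\rangle$ contains every integer $q\ge 2L^2/|A|$.
\item[(F2)]
(Baker and W\"ustholz \cite{BW93}.)
Let $c_1,\dots,c_m$ be positive rationals with numerators and denominators at most $H$, and let $k_1,\dots,k_m$ be integers with $|k_i|\le R$, where $H,R\ge3$.
If $\Theta=\sum_i k_i\ln c_i\ne0$, then $\ln|\Theta|\ge-(16m)^{2(m+2)}(\ln H)^m\ln R$.
\item[(F3)]
(Allender et al.\ \cite{ABKM09}.)
The sign of an integer given by a circuit over $+$, $-$, $\cdot$, $1$ can be computed in polynomial space.
\end{enumerate}

\section{Multi-step fuzzy inference}
\label{S2}

A $t$-norm $*$ is a commutative, associative, monotone operation on $[0,1]$ with the neutral element $1$.
It is a {\it finite ordinal sum} iff there are finitely many disjoint open intervals $(e,e')\subseteq[0,1]$, its {\it components}, with the following properties.
On each component, $*$ is given by one of the formulae
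\[
u*u'=e+\frac{(u-e)(u'-e)}{e'-e}, \qquad u*u'=\max(e,\,u+u'-e');
\]
we speak of a {\it product} and a {\it {\L}ukasiewicz} component, respectively.
If $u$ and $u'$ do not lie in a common component, then $u*u'=u\wedge u'$.
By $E$ we denote the set consisting of $0$, $1$, and the endpoints of the components.
The sum is {\it rational} iff $E\subseteq\mathbb Q$.
The G\"odel, {\L}ukasiewicz, and product $t$-norms are rational finite ordinal sums.
Two properties are immediate from the definition:
\begin{gather}
\label{strict}
u*u'<u\wedge u' \text{ iff } u \text{ and } u' \text{ lie in a common component}; \\
\label{filter}
u*u'>e \text{ iff } u\wedge u'>e, \quad\text{for the left endpoint } e \text{ of a product component}.
\end{gather}
By the Mostert--Shields theorem \cite{MS57}, any finitely many values under a continuous $t$-norm multiply, up to isomorphism, as in a finite ordinal sum.

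A {\it positive formula} is built from atoms and truth constants $\overline c$, $c\in[0,1]$, using $\wedge$, $\vee$, and the strong conjunction $\sw$, which is interpreted by $*$.
A {\it system} over atoms $a_1,\dots,a_n$ is a tuple $B=(\phi_1,\dots,\phi_n)$ of positive formulae; $\phi_j$ is the {\it update} of $a_j$.
Its size $|B|$ is the total number of symbols.
A valuation is a vector $x\in[0,1]^n$, and the {\it operator} of $B$ is $F(x)=(\|\phi_1\|^x,\dots,\|\phi_n\|^x)$.
The {\it derivation} from $x(0)$ is the sequence given by $x(t+1)=F(x(t))$.

A Mamdani--Assilian rule base over a finite universe $U$ consists of rules
\[
\text{\bf if } X_1 \text{ is } A_1 \text{ \bf and } \dots \text{ \bf and } X_m \text{ is } A_m \text{ \bf then } X \text{ is } A,
\]
where $X_i$, $X$ are variables ranging over fuzzy subsets of $U$, and $A_i$, $A$ are fixed fuzzy sets.
It is a system with one atom $a_{X,u}$ for every variable $X$ and $u\in U$.
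The update of $a_{X,u}$ is the disjunction, over the rules with conclusion $X$, of
\[
\overline{A(u)}\sw\Big(\bigvee_{u'\in U}a_{X_1,u'}\sw\overline{A_1(u')}\Big)\sw\cdots\sw\Big(\bigvee_{u'\in U}a_{X_m,u'}\sw\overline{A_m(u')}\Big).
\]
Variants which use $\wedge$ for some occurrences of $\sw$ are systems as well.

A system is {\it plain} iff every update is a disjunction of non-empty strong conjunctions of distinct atoms; the empty disjunction has the value $0$.
A plain system is a rule base over a one-element universe $U$ in which every $A_i$ and $A$ is the crisp set $U$.
We prove upper bounds for all systems and lower bounds for plain ones.
Hence, all the results hold for Mamdani--Assilian rule bases.

Fix a $t$-norm.
The input of each problem below contains a system and an initial valuation.
All truth values in the input are rational, and all numbers are written in binary.
\begin{itemize}
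\item $\prob{REACH}$: given target values for some atoms, is there a time at which all these atoms have their target values?
\item $\prob{CYCLE}$: given $k\ge1$, is there $t$ with $x(t+k)=x(t)$?
\item $\prob{STAB}$: is the derivation {\it stable}, that is, is there $t$ with $x(t+1)=x(t)$?
\item $\prob{CONV}$: does $\lim_{t\to\infty}x(t)$ exist?
\item $\prob{COMP}$: given $i$ and $j$, is there $t$ with $x_i(t)<x_j(t)$?
\end{itemize}
The last problem arises from defuzzification.
On a two-element universe, a comparison of two degrees decides on which side of the midpoint the centre of gravity lies.

\section{Descent to a limit cycle}
\label{S3}

A map $F:[0,1]^n\to[0,1]^n$ is {\it non-amplifying} iff it satisfies (\ref{NA}).
Taking $v=0$ shows that such a map is monotone.

\begin{lemma}
\label{L1}
For every $t$-norm, the operator of a system is non-amplifying.
\end{lemma}

\begin{proof}
Let $y\le x\vee v$.
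We show $\|\phi\|^y\le\|\phi\|^x\vee v$ by induction on $\phi$.
Atoms, constants, and disjunctions are clear.
Let $\phi$ be $\psi_1\wedge\psi_2$ or $\psi_1\sw\psi_2$.
If $\|\psi_i\|^y\le v$ for some $i$, then $\|\phi\|^y\le v$.
Otherwise, the induction hypothesis gives $\|\psi_i\|^y\le\|\psi_i\|^x$ for both $i$, and so $\|\phi\|^y\le\|\phi\|^x$.
\end{proof}

\subsection{A combinatorial treatment}

Consider only times at which the coordinates are sorted in the same order.
If the $r-1$ largest coordinates have not grown over the last $q$ steps, then by (\ref{NA}), the $r$ largest will not grow over the next $q$ steps.
An arithmetic progression of $n+2$ such times would therefore give a descent, but the known bounds for finding one are far too large for our purposes.
Sums of different lags $q$ work equally well, and this permits a weaker pattern.

A {\it ladder of height $h$} in $T\subseteq\mathbb Z$ is a sequence $T_0,\dots,T_h$ of non-empty finite subsets of $T$ such that $\max T_r<\min T_{r+1}$ for $r<h$, and
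\[
t'-t\in\big\langle\{t-s \mid s\in T_{r-1}\}\big\rangle \quad\text{for all } 1\le r<h,\ t\in T_r,\ t'\in T_{r+1}.
\]

\begin{lemma}
\label{L2}
Let $h,K\ge1$ be integers and $\Lambda=(8K)^{h^2+2}$.
Let $P$ be an arithmetic progression of $N\ge\Lambda$ integers, and $T\subseteq P$, $|T|=\delta N$, $\delta\ge1/K$.
At least one of the following points holds.
\begin{enumerate}
\item[\rm(a)] $T$ contains a ladder of height $h$;
\item[\rm(b)] there is an arithmetic progression $P'\subseteq P$ with $|P'|\ge N/\Lambda$ and $|T\cap P'|\ge\frac32\delta|P'|$.
\end{enumerate}
\end{lemma}

\begin{proof}
We find windows of growing lengths in which $T$ is dense.
Either one of them meets $T$ in a single residue class, or (F1) applies.
See Section~\ref{A2}.
\end{proof}

\begin{lemma}
\label{L3}
Let $h$, $K$, $\Lambda$ be as in Lemma~\ref{L2}, and $m=\lfloor2\log K\rfloor+1$.
Every $T\subseteq\{0,\dots,\Lambda^m-1\}$ with $|T|\ge\Lambda^m/K$ contains a ladder of height $h$.
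\end{lemma}

\begin{proof}
Suppose not.
By Lemma~\ref{L2} and induction on $i\le m$, there is a progression of length at least $\Lambda^{m-i}$ in which $T$ has density at least $(3/2)^i/K$.
For $i=m$, this density exceeds $1$.
\end{proof}

We put
\[
N(n)=(8\cdot n!)^{((n+1)^2+2)(\lfloor2\log n!\rfloor+1)}\in2^{O(n^4\log^2n)}.
\]

\begin{theorem}
\label{T1}
Let $F:[0,1]^n\to[0,1]^n$ be non-amplifying, $x(0)\in[0,1]^n$, and $x(t+1)=F(x(t))$.
There exist $s\ge0$ and $p\ge1$ with $s+p<N(n)$ such that $x(t+p)\le x(t)$ for all $t\ge s$.
\end{theorem}

\begin{proof}
Assign to each $t<N(n)$ a permutation which sorts $x(t)$.
Some permutation is assigned to a set $T$ of at least $N(n)/n!$ times.
After renumbering the coordinates, $x_1(t)\ge\dots\ge x_n(t)$ for all $t\in T$.
By Lemma~\ref{L3} for $K=n!$, the set $T$ contains a ladder $T_0,\dots,T_{n+1}$.
We prove by induction on $r\le n$ that
\begin{equation}
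\label{claim}
x_j(t')\le x_j(t)\quad\text{for all } t\in T_r,\ t'\in T_{r+1},\ 1\le j\le r.
\end{equation}
For $r=0$, there is nothing to prove.
Let $r\ge1$, $t\in T_r$, and $v=x_r(t)$.
We put
\[
Q=\{q\in\mathbb N \mid x(u+q)\le x(u)\vee v \text{ for all } u\ge t\}.
\]
This set contains $0$ and is closed under addition.
Let $s\in T_{r-1}$.
The induction hypothesis gives $x_j(t)\le x_j(s)$ for $j<r$, and the sorting gives $x_j(t)\le v$ for $j\ge r$.
Hence, $x(t)\le x(s)\vee v$.
Applying (\ref{NA}) repeatedly, we get $x(u+t-s)\le x(u)\vee v$ for all $u\ge s$, so $t-s\in Q$.
By the definition of a ladder, $t'-t\in Q$ for every $t'\in T_{r+1}$.
Thus, $x(t')\le x(t)\vee v$.
Since $x_j(t)\ge v$ for $j\le r$, (\ref{claim}) holds.

For $r=n$, we obtain times $s<s+p<N(n)$ with $x(s+p)\le x(s)$.
The monotonicity of $F$ completes the proof.
\end{proof}

\begin{corollary}
\label{C1}
For every $t$-norm and every derivation of a system over $n$ atoms, there are $s\ge0$ and $p\ge1$ with $s+p<N(n)$ such that each sequence $(x(s+i+kp))_{k\in\mathbb N}$, $0\le i<p$, is non-increasing and hence convergent.
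If the $t$-norm is continuous and $g=\lim_k x(s+kp)$, then the limits are $g,F(g),\dots,F^{p-1}(g)$, and $F^p(g)=g$.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{L1} and Theorem~\ref{T1}.
If $*$ is continuous, so is $F$.
\end{proof}

We call $g,F(g),\dots,F^{p-1}(g)$ the {\it limit cycle}.
It is {\it attained} iff $x(s+kp)=g$ for some $k$.

An exponential bound is unavoidable.
The binary counter (\ref{counter}) below, on $n$ atoms, runs through $2^{n/2}$ pairwise incomparable valuations.
Aggregation by maximum matters as well.
Let $*$ be the {\L}ukasiewicz $t$-norm, and allow the bounded sum $u\oplus u'=\min(1,u+u')$.
Then the monotone map
\[
(x,y)\mapsto\big((x\oplus x)\wedge(y\oplus y),\ (x*x)\vee(y*y)\big)
\]
acts on the segment $x+y=1$ as the chaotic tent map.

\section{A procedure computing the limit cycle}
\label{S4}

In this section, $*$ is a fixed finite ordinal sum, and truth values are arbitrary reals.
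An {\it order procedure} is an algorithm which starts from the input truth values and the points of $E$, and handles truth values only by copying them, applying $*$, and testing $\le$.
Each such operation counts as one step.

\begin{lemma}
\label{L4}
Let $V$ be a finite set of unknowns.
For $z\in V$, let $\Phi_z$ be a constant or one of $z'\wedge z''$, $z'\vee z''$, $z'*z''$ with $z',z''\in V$.
An order procedure computes the greatest solution of the equations $z=\Phi_z$, $z\in V$, in a number of steps polynomial in $|V|$.
\end{lemma}

\begin{proof}
The values are found in decreasing order.
The next one is always a constant, a point of $E$, or a product of two values already found.
See Section~\ref{A3}.
\end{proof}

Call the initial values, the truth constants of the system, and the points of $E$ {\it generators}.
Let $M$ be their closure under $*$.
It contains all values of the derivation.
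By induction on products,
\begin{equation}
\label{gen}
\parbox{0.8\linewidth}{an element of $M$ which lies in a component is a $*$-product of generators from this component, and every other element of $M$ is a generator.}
\end{equation}

\begin{lemma}
\label{L5}
Let $s$, $p$, $g$ be as in Corollary~\ref{C1}.
The limit cycle is attained if and only if $x_j(s+np)=g_j$ for every $j$ such that $g_j$ is the left endpoint of a product component.
\end{lemma}

\begin{proof}
By (\ref{gen}), $M$ has finitely many points outside the product components.
Within a product component, it has finitely many points above any given point of the component.
So, a non-increasing sequence in $M$ is eventually constant unless its limit is the left endpoint of a product component.

Let $e$ be such an endpoint and $I_k=\{j\mid x_j(s+kp)>e\}$.
By (\ref{filter}), $I_{k+1}$ is a function of $I_k$, the same for all $k$.
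Moreover, $I_{k+1}\subseteq I_k$.
Hence, $I_k=I_n$ for all $k\ge n$.
If $g_j=e$, then the $j$th coordinate attains its limit if and only if $j\notin I_n$.
\end{proof}

\begin{theorem}
\label{T2}
Let $*$ be a finite ordinal sum.
Given a system $B$ over $n$ atoms and a real initial valuation, an order procedure computes the limit cycle, and decides whether it is attained, in a number of steps polynomial in $|B|$ and $N(n)$.
Moreover,
\begin{enumerate}
\item[\rm(i)] $x(t+k)=x(t)$ for some $t$ iff the limit cycle is attained and $F^{k\bmod p}(g)=g$;
\item[\rm(ii)] the derivation converges iff $F(g)=g$.
\end{enumerate}
\end{theorem}

\begin{proof}
Compute the first $N(n)$ valuations, and find $s$, $p$ with $x(s+p)\le x(s)$.
Let $w=x(s)$ and $G=F^p$.
By Corollary~\ref{C1}, $g$ solves the equation $z=w\wedge G(z)$.
Every solution satisfies $z\le G^k(z)\le G^k(w)$ for all $k$, so $g$ is the greatest one.

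Introduce an unknown for each coordinate of $z$ and of $w$, and for each occurrence of a subformula in $p$ consecutive copies of $B$.
This gives $O(p|B|)$ equations of the form required by Lemma~\ref{L4}; a copy of $z'$ is written as $z'\wedge z'$.
Their solutions restrict exactly to the solutions of $z=w\wedge G(z)$.
Hence, Lemma~\ref{L4} computes $g$, and Lemma~\ref{L5} decides attainment.

If $x(t+k)=x(t)$, then the derivation takes finitely many values.
So, it equals $g$ at some time after $t$, and $F^k(g)=g$.
The converse is clear, and $F^k(g)=F^{k\bmod p}(g)$; (i) holds.
Point (ii) follows from Corollary~\ref{C1}.
\end{proof}

\section{The complexity of multi-step inference}
\label{S5}

\begin{lemma}
\label{L6}
Let $*$ be a rational finite ordinal sum.
\begin{enumerate}
\item[\rm(a)] If $*$ has no product component, then all five problems are in {\rm PSPACE};
\item[\rm(b)] $\prob{REACH}$ is in {\rm PSPACE};
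\item[\rm(c)] $\prob{CYCLE}$, $\prob{STAB}$, and $\prob{CONV}$ are in {\rm EXPTIME}.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a) and (b), the derivation is simulated on an exponentially large finite set.
Point (c) follows from Theorem~\ref{T2} and (F2).
See Section~\ref{A1}.
\end{proof}

\begin{lemma}
\label{L7}
For every $t$-norm, all five problems are {\rm PSPACE}-hard for plain systems.
\end{lemma}

\begin{proof}
Take a deterministic one-tape machine which decides a PSPACE-complete language in polynomial space.
We may assume that on acceptance it stays in a fixed configuration with the head on the first cell, and on rejection it alternates between two other configurations.
Write a configuration as a word, with the state attached to the scanned symbol.
The next symbol of a cell is then determined by at most three adjacent symbols.
Use one atom for every cell and symbol.
Its update is the disjunction, over the neighbourhoods which produce this symbol, of the conjunctions of the corresponding atoms.
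On $\{0,1\}$, every $t$-norm is the Boolean conjunction, so the derivation is the computation.
It is stable iff it converges iff the machine accepts.
For $\prob{REACH}$, ask whether the atom of the accepting state in the first cell gets the value $1$.
For $\prob{COMP}$, compare it with an atom which is always $0$.
\end{proof}

The remaining lower bounds come from a single simulation.
A {\it stack machine} has finitely many states, one of them accepting and never left, and three stacks, each holding an infinite sequence of bits.
In each step, it consumes one input bit.
This bit, the state, and the three top bits determine the next state and, for each stack, one of the actions keep, pop, push~$0$, push~$1$.
Nothing is ever pushed on the third stack.
The input is a finite word $w$ followed by zeros.
Initially, the first two stacks contain only zeros, and the third one contains a sequence $\gamma$, the {\it certificate}.
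Two stacks can hold a tape, so with a self-delimiting encoding of inputs, stack machines simulate Turing machines with polynomial overhead.
The certificate supplies the nondeterministic choices, if there are any.
We put $\code(\gamma)=\sum_{i\ge1}2\gamma_i3^{-i}$.

\begin{lemma}
\label{L8}
Fix a stack machine.
From a word $w$, one can compute in polynomial time a plain system $B_w$ without empty disjunctions, four of its atoms $o_1^+,o_1^-,o_2^+,o_2^-$, and a partition of its atoms into three non-empty classes, with the following properties.
Let $0<b<1$ and $0\le\theta\le1$.
Give the three classes the initial values $1$, $b$, $b^\theta$, respectively, and use the product $t$-norm.
\begin{enumerate}
\item[\rm(a)]
If $\theta=\code(\gamma)$, and the machine with the certificate $\gamma$ has accepted $w$ by time $t$, then $o_1^+<o_1^-$ and $o_2^+=o_2^-$ at time $t+1$;
\item[\rm(b)]
if $\theta=\code(\gamma)$ and the machine with the certificate $\gamma$ never accepts $w$, or if $\theta$ is arbitrary and no certificate makes it accept $w$, then $o_1^+=o_1^-$ and $o_2^+<o_2^-$ at all times.
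\end{enumerate}
\end{lemma}

\begin{proof}
A piecewise linear map simulates the machine, and each of its variables is represented by the ratio of two truth values.
See Section~\ref{A4}.
\end{proof}

\begin{lemma}
\label{L9}
Let $B$ be a plain system with atoms $a$, $a'$, and $m\ge1$.
In time polynomial in $|B|+m$, one can construct a plain system $B'$ with additional atoms, and initial values $0$ or $1$ for these atoms, such that the following are equivalent for every $t$-norm and every initial valuation of $B$.
\begin{enumerate}
\item[\rm(a)] The derivation of $B'$ is stable;
\item[\rm(b)] the derivation of $B'$ converges;
\item[\rm(c)] in the derivation of $B$, the atoms $a$ and $a'$ have equal values at time $2^m-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Add atoms $c_i$, $\tilde c_i$, $0\le i\le m$, with the initial values $0$, $1$ and the updates
\begin{equation}
\label{counter}
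\begin{aligned}
c_i&:=(\tilde c_i\sw c_0\sw\cdots\sw c_{i-1})\vee\textstyle\bigvee_{j<i}(c_i\sw\tilde c_j),\\
\tilde c_i&:=(c_i\sw c_0\sw\cdots\sw c_{i-1})\vee\textstyle\bigvee_{j<i}(\tilde c_i\sw\tilde c_j).
\end{aligned}
\end{equation}
They hold the bits of a binary counter and their complements.
Next, add the factor $\tilde c_m$ to every conjunction of $B$ and of (\ref{counter}) which does not contain it.
Then add the disjunct $c_m$ to the update of $c_m$.
Finally, add atoms $d$, $d'$ with the initial value $0$ and the updates
\[
d:=(\tilde c_m\sw a)\vee(c_m\sw d'),\qquad d':=(\tilde c_m\sw a')\vee(c_m\sw d).
\]
Before time $2^m$, we have $\tilde c_m=1$ and $c_m=0$, so $B$ runs undisturbed.
At time $2^m$, we have $\tilde c_m=0$ and $c_m=1$, and $d$, $d'$ hold the values which $a$, $a'$ had at time $2^m-1$.
Afterwards, $c_m$ stays $1$, the atoms $d$ and $d'$ exchange their values in every step, and all other atoms are $0$.
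\end{proof}

\begin{theorem}
\label{T3}
Let $*$ be a rational finite ordinal sum.
\begin{enumerate}
\item[\rm(i)]
If $*$ has no product component, then $\prob{REACH}$, $\prob{CYCLE}$, $\prob{STAB}$, $\prob{CONV}$, and $\prob{COMP}$ are {\rm PSPACE}-complete.
\item[\rm(ii)]
If $*$ has a product component, then $\prob{REACH}$ is {\rm PSPACE}-complete; $\prob{CYCLE}$, $\prob{STAB}$, and $\prob{CONV}$ are {\rm EXPTIME}-complete; and $\prob{COMP}$ is undecidable, even for one fixed system.
\end{enumerate}
All lower bounds hold for plain systems.
\end{theorem}

\begin{proof}
By Lemmata~\ref{L6} and~\ref{L7}, only the EXPTIME-hardness and the undecidability remain.
Let $(e,e')$ be a product component.
The map $u\mapsto e+(e'-e)u$ is increasing, preserves rationality, and turns multiplication into $*$.
So, Lemma~\ref{L8} holds for $*$ once this map is applied to the initial values.

Take a stack machine which ignores its certificate and accepts an EXPTIME-complete language.
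It accepts every word $w$ of the language within $2^m-2$ steps, where $m$ is polynomial in $|w|$.
Choose $b=1/2$ and $\theta=0$, and apply Lemma~\ref{L9} to $B_w$, $o_2^+$, $o_2^-$.
By Lemma~\ref{L8}, the resulting derivation is stable iff it converges iff $w$ is accepted.
Since $\prob{STAB}$ is a special case of $\prob{CYCLE}$, all three problems are EXPTIME-hard.

Next, let $w$ be empty.
Take a stack machine which reads a self-delimiting program from its certificate, and accepts iff the program halts.
If $\gamma$ is a program followed by zeros, then $\theta=\code(\gamma)=j/3^l$ for some $j,l\in\mathbb N$.
With $b=2^{-3^l}$, we have $b^\theta=2^{-j}$, so the initial valuation is rational.
By Lemma~\ref{L8}, $o_1^+<o_1^-$ at some time iff the program halts.
\end{proof}

\section{Translation to order clauses}
\label{S6}

In this section, $*$ is the product $t$-norm, and systems contain no truth constants.
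A membership degree occurring in a rule is represented by an atom $a$ with the update $a$.
Thus, a real initial valuation specifies both the fuzzy sets of the rule base and its input.

Following \cite{Gul23a}, an {\it order literal} has the form $\varepsilon_1\eqcirc\varepsilon_2$, $\varepsilon_1\preceq\varepsilon_2$, or $\varepsilon_1\prec\varepsilon_2$, where $\varepsilon_i$ is $0$, $1$, or a product of powers of atoms.
The three connectives are read as $=$, $\le$, $<$.
An {\it order clause} is a finite disjunction of order literals, and an {\it order clausal theory} is a set of order clauses.

\begin{theorem}
\label{T4}
Consider systems without truth constants under the product $t$-norm.
\begin{enumerate}
\item[\rm(i)]
From a system $B$, one can compute finite order clausal theories $S_B^+$ and $S_B^-$ over its atoms, whose models are exactly the real initial valuations with a stable and an unstable derivation, respectively.
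\item[\rm(ii)]
Given $B$ and a finite order clausal theory $S$ over its atoms, it is {\rm NEXPTIME}-complete to decide whether some model of $S$ has a stable derivation, and {\rm coNEXPTIME}-complete to decide whether every model of $S$ has one.
Both lower bounds hold for plain systems and theories of unit clauses.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{T2}, an order procedure decides stability for every real initial valuation within $R=2^{|B|^{O(1)}}$ steps.
Run it symbolically for at most $R$ steps.
Each truth value is then $0$, $1$, or a product of powers of atoms with exponents at most $2^R$.
At each test, branch on the dichotomy $\varepsilon_1\preceq\varepsilon_2\vee\varepsilon_2\prec\varepsilon_1$.
We obtain a finite tree.
Every valuation satisfies the literals of exactly one branch, and this branch ends with the correct answer.
For each branch with the answer ``unstable'', let $S_B^+$ contain the disjunction of the opposite literals.
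Define $S_B^-$ in the same way from the answer ``stable''; (i) holds.

To find a model of $S$ with a prescribed answer, guess a branch with this answer, one literal from each clause of $S$, and the set of atoms with the value $0$.
A literal with a side equal to $0$ is evaluated directly.
In the unknowns $-\ln x_j\ge0$, the remaining literals are exponentially many linear equations and inequalities, with coefficients of exponential length.
Linear programming decides their solvability in exponential time.
This gives both upper bounds in (ii).

For the lower bounds, take a NEXPTIME-complete language and a stack machine for it.
If $w$ is in the language, the machine accepts it with some certificate within $2^m-2$ steps, where $m$ is polynomial in $|w|$; otherwise, no certificate makes it accept.
Apply Lemma~\ref{L9} to $B_w$.
Choose atoms $a$ and $a'$ from the second and the third class of Lemma~\ref{L8}.
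Let $S$ contain $0\prec a$, $a\prec1$, and $a\preceq a'$.
Let it also equate the atoms of the three classes with $1$, $a$, $a'$, respectively, and fix the initial values of the atoms added by Lemma~\ref{L9}.
The models of $S$ correspond exactly to the pairs $0<b<1$, $0\le\theta\le1$.
If Lemma~\ref{L9} is applied to $o_2^+$, $o_2^-$, then some model is stable iff $w$ is in the language.
If it is applied to $o_1^+$, $o_1^-$, then every model is stable iff $w$ is not in the language.
\end{proof}

In particular, every model of $S$ has a stable derivation iff $S\cup S_B^-$ is unsatisfiable.
By the soundness and finite completeness proved in \cite{Gul23a}, this holds iff $S\cup S_B^-$ has a closed {\it DPLL}-tree.

As an example, (\ref{ex}) is the system $B=(a_1,\ a_2,\ (a_1\sw a_3)\vee a_2)$.
From $x(0)=(\lambda,\mu,\nu)$, we get $x_3(t)=\lambda^t\nu\vee\mu$ for $t\ge1$.
So, $s=p=1$ works for all valuations, although the time to stabilise is unbounded.
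The theory $S_B^+$ is equivalent to the single clause
\[
a_1\eqcirc0\ \vee\ a_1\eqcirc1\ \vee\ 0\prec a_2\ \vee\ a_3\eqcirc0.
\]

\section{Conclusions}
\label{S7}

We have shown that multi-step inference with maximum aggregation starts descending to a limit cycle within a time bounded by the number of membership degrees alone, whatever the $t$-norm.
For finite ordinal sums, the cycle can be computed exactly.
In the rational case, a product component raises the complexity of stability from PSPACE to EXPTIME, and makes the comparison of two evolving degrees undecidable.
For the product $t$-norm, stability with unknown membership degrees reduces to finite propositional deduction.
No such reduction can run in polynomial time, since the satisfiability of finite order clausal theories is in NP, and $\mathrm{NP}\ne\mathrm{NEXPTIME}$.
The best bound in Theorem~\ref{T1} lies between $2^{\Omega(n)}$ and $2^{O(n^4\log^2n)}$; we have not determined it.

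\section{Appendix}

\subsection{Computing with truth values: full proof of Lemma~\ref{L6}}
\label{A1}

\begin{proof}
Let $L$ be the length of the input, and $D\le2^{O(L)}$ a common denominator of the generators.
By (\ref{gen}), every element of $M$ outside the product components is a multiple of $1/D$.
We store it as such.
Let $(e,e')$ be a product component, and let $c_1,\dots,c_m\in(0,1)$ be the numbers $(u-e)/(e'-e)$ for the generators $u$ in this component.
Here, $m\le L$, and the numerators and denominators of the $c_i$ are at most $2^{O(L)}$.
An element of $M\cap(e,e')$ has the form $e+(e'-e)\prod_ic_i^{k_i}$.
We store the name of the component and the exponents $k_i$ in binary.
Applying $*$ within the component adds the exponents.

(a)
The derivation takes at most $(D+1)^n$ values.
We simulate this many steps in polynomial space, which decides $\prob{REACH}$ and $\prob{COMP}$.
The last valuation $x$ lies on the cycle of the derivation.
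We test $F^k(x)=x$ for $\prob{CYCLE}$, and $F(x)=x$ for $\prob{STAB}$ and $\prob{CONV}$.

(b)
For each product component $(e,e')$, let $\hat e$ be the midpoint between $e$ and the least generator or target value above $e$.
Let $\pi$ send each interval $(e,\hat e]$ to $\hat e$, and fix all other points.
Then $\pi(u)$ equals a given target value iff $u$ does.
The map $\pi$ is monotone, so it commutes with $\wedge$ and $\vee$.
We claim that
\[
\pi(u*u')=\pi(\pi(u)*\pi(u')).
\]
This is trivial unless one argument, say $u$, lies in some $(e,\hat e]$.
If $u'>e$, then both products lie in $(e,\hat e]$ by (\ref{filter}), and both sides are $\hat e$.
If $u'\le e$, then $\pi(u')\le e$, the two products are $u'$ and $\pi(u')$, and both sides are $\pi(u')$.

Hence, $\pi(x(t+1))$ is obtained from $\pi(x(t))$ by evaluating $B$ and applying $\pi$ after each operation.
We treat $\hat e$ as one more generator.
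All $c_i$ are at most $1-2^{-O(L)}$, and $(\hat e-e)/(e'-e)\ge2^{-O(L)}$.
So, the exponents of any value in $[\hat e,e')$ are at most $2^{O(L)}$.
Thus, $\pi(x(t))$ is stored in polynomial space and ranges over at most exponentially many vectors.
Two values are compared in polynomial space by repeated squaring and (F3).
We simulate exponentially many steps and look for the target.

(c)
The procedure of Theorem~\ref{T2} takes $2^{L^{O(1)}}$ steps.
Each step at most doubles the largest exponent, so all exponents have $2^{L^{O(1)}}$ bits.
The only non-trivial operation is a comparison within a product component.
It asks for the sign of a linear form $\Theta=\sum_ik_i\ln c_i$, with integers $k_i$ of this length.
By (F2), either $\Theta=0$, or $-\ln|\Theta|\le2^{L^{O(1)}}$.
So, it suffices to compute the numbers $\ln c_i$ to $2^{L^{O(1)}}$ binary places.
This takes exponential time.
Points (i) and (ii) of Theorem~\ref{T2} then decide the three problems.
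\end{proof}

\subsection{Full proof of Lemma~\ref{L2}}
\label{A2}

\begin{proof}
A map $t\mapsto a+dt$ with $d\ge1$ sends ladders to ladders and progressions to progressions.
So, we may assume $P=\{0,\dots,N-1\}$.
We put $c=8K$; then $\delta/8\ge1/c$.

Let $f(t)=|T\cap[0,t)|-\frac78\delta t$ for $t=0,\dots,N$, and let $f$ attain its minimum at $t_0$.
We have $f(t_0)\le f(0)=0$ and $f(N)=\delta N/8\ge N/c$.
Since $f$ grows by at most $1$ in each step, $N-t_0\ge N/c$.
By the choice of $t_0$,
\[
|T\cap[t_0,t_0+L)|\ge\tfrac78\delta L\quad\text{for all integers } 0\le L\le N/c.
\]
Let $\ell=\lfloor N/\Lambda\rfloor$; then $\ell\ge1$ and $\ell\ge N/(2\Lambda)$.
For $0\le r\le h$, we put
\[
L_r=\ell c^{r^2+1},\qquad T_r=T\cap[t_0+L_r/c,\ t_0+L_r).
\]
We have $L_h\le N/c$.
Also $L_r\le L_{r+1}/c$, so $T_r$ lies below $T_{r+1}$.
Moreover,
\begin{equation}
\label{size}
|T_r|\ge\tfrac78\delta L_r-L_r/c\ge\tfrac34\delta L_r\ge6L_r/c\ge6\ell\ge N/\Lambda.
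\end{equation}
In particular, $|T_r|\ge6$.
Let $d_r$ be the greatest common divisor of the differences of elements of $T_r$.
We distinguish two cases.

Case 1: $d_r\ge2$ for some $r$.
Let $P'$ be the progression from $\min T_r$ to $\max T_r$ with the difference $d_r$.
It contains $T_r$, so $|P'|\ge N/\Lambda$.
It lies in an interval of $L_r$ integers, and $L_r$ is even, so $|P'|\le L_r/2$.
By (\ref{size}), $|T\cap P'|\ge\frac34\delta L_r\ge\frac32\delta|P'|$; (b) holds.

Case 2: $d_r=1$ for all $r$.
Let $1\le r<h$, $t\in T_r$, $t'\in T_{r+1}$, and $A=\{t-s\mid s\in T_{r-1}\}$.
Then $A\subseteq\{1,\dots,L_r\}$.
Its greatest common divisor divides $d_{r-1}=1$, and $|A|\ge6L_{r-1}/c$ by (\ref{size}).
We put
\[
Y=cL_r^2/L_{r-1}=\ell c^{(r+1)^2}=L_{r+1}/c.
\]
By (F1), $\langle A\rangle$ contains every integer which is at least $Y/3$.
Since $Y=c^{2r}L_r$, we have $t'-t>Y-L_r\ge Y/2$.
Hence, $t'-t\in\langle A\rangle$, and $T_0,\dots,T_h$ is a ladder; (a) holds.
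\end{proof}

\subsection{Full proof of Lemma~\ref{L4}}
\label{A3}

\begin{proof}
Let $g$ be the greatest solution.
The procedure keeps a set $I\subseteq V$, initially empty, such that $g$ is known on $I$, and $g(z)>g(z')$ for all $z\in I$ and $z'\notin I$.
Suppose $I\ne V$.
Let $v$ be the greatest value of $g$ outside $I$, and $J^*=\{z\mid g(z)=v\}$.
We show how to find $v$ and $J^*$, which is then added to $I$.

Let $C$ consist of the points of $E$, the constants of the equations, and the values $g(z')*g(z'')$ for all right-hand sides $z'*z''$ with $z',z''\in I$.
For $c\in[0,1]$ and $J\subseteq V-I$, let $f_{J,c}$ be equal to $g$ on $I$, to $c$ on $J$, and to $0$ elsewhere.
Call $J$ {\it $c$-supported} iff $\Phi_z(f_{J,c})\ge c$ for all $z\in J$.
By monotonicity, there is a largest $c$-supported set $J(c)$.
It is computed by starting from $V-I$ and repeatedly deleting an element which violates the condition.
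We prove three statements.

{\it First, $g(z)\ge c$ for all $z\in J(c)$.}
Let $f=g\vee f_{J(c),c}$.
Then $\Phi(f)\ge\Phi(g)=g$, and $\Phi_z(f)\ge c$ for $z\in J(c)$.
So, $f\le\Phi(f)$, and $f\le g$ by Tarski's theorem.

{\it Second, $J^*$ is $v$-supported.}
The vector $f_{J^*,v}$ agrees with $g$ wherever $g\ge v$.
Let $z\in J^*$, so that $\Phi_z(g)=v$.
If $\Phi_z$ is a constant, there is nothing to check.
If it is a maximum, then one of its arguments has the value $v$ under $g$.
If it is a minimum or a product, then both arguments have values at least $v$.
In all cases, $\Phi_z(f_{J^*,v})\ge v$.

{\it Third, $v\in C$.}
Suppose not.
Then $v\notin E$, and in particular, $v<1$.
Choose $v'>v$ such that $[v,v']$ contains no point of $E$ and no value of $g$ on $I$.
A component contains $v$ iff it contains $v'$.
Let $f$ be equal to $v'$ on $J^*$ and to $g$ elsewhere.
For $z\notin J^*$, we have $\Phi_z(f)\ge g(z)=f(z)$.
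Let $z\in J^*$.
Since $v\notin C$, the right-hand side $\Phi_z$ is not a constant.
Every argument with a value at least $v$ under $g$ has a value at least $v'$ under $f$.
So, $\Phi_z(f)\ge v'$ if $\Phi_z$ is a maximum or a minimum.
Let $\Phi_z=z'*z''$.
Both arguments have values at least $v$ under $g$, and they are not both in $I$, since $v\notin C$.
Hence, $g(z')*g(z'')=v=g(z')\wedge g(z'')$.
By (\ref{strict}), $g(z')$ and $g(z'')$ do not lie in a common component.
Then neither do $f(z')$ and $f(z'')$, and $\Phi_z(f)=f(z')\wedge f(z'')=v'$.
We get $f\le\Phi(f)$ and $f\not\le g$, which contradicts Tarski's theorem.

By the three statements, $v$ is the greatest $c\in C$ with $J(c)\ne\emptyset$, and $J(v)=J^*$.
There are at most $|V|$ rounds, and $|C|\le|V|+|E|$ in each of them.
So, the number of steps is polynomial in $|V|$.
\end{proof}

\subsection{Full proof of Lemma~\ref{L8}}
\label{A4}

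\begin{proof}
{\it Step 1: a piecewise linear simulation.}
Let $w=w_1\dots w_l$.
We use real variables $q_i$ for the states, $s_1,s_2,s_3$ for the stacks, $r_1,\dots,r_{l+1}$ for the input, and three further variables $\rho$, $o_1$, $o_2$.
Initially, $q_i$ is $1$ for the initial state and $0$ for the others, $r_i=w_i$ for $i\le l$, and
\[
s_1=s_2=r_{l+1}=o_1=0,\qquad \rho=o_2=1,\qquad s_3=\theta.
\]
We abbreviate
\[
\beta_0=r_1,\qquad \beta_k=\max(0,\min(1,9s_k-4))\quad(k=1,2,3),
\]
and write $\beta^{[1]}=\beta$, $\beta^{[0]}=1-\beta$.
A {\it situation} $\omega=(i,\epsilon_0,\dots,\epsilon_3)$ consists of a state, an input bit, and three top bits.
We put
\[
\chi_\omega=\min\big(q_i,\beta_0^{[\epsilon_0]},\dots,\beta_3^{[\epsilon_3]}\big).
\]
Let $\alpha_{\omega,k}$ be $s_k$, $3s_k-2\epsilon_k$, $s_k/3$, or $(s_k+2)/3$, according as the action on the $k$th stack in the situation $\omega$ is keep, pop, push~$0$, or push~$1$.
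With primes for the next values, and $q_{\rm acc}$ for the variable of the accepting state, one step is
\begin{align*}
q_j'&=\max\big(\{0\}\cup\{\chi_\omega\mid\omega\text{ leads to the state }j\}\big),\\
s_k'&=\max\big(\{0\}\cup\{\min(\chi_\omega,\alpha_{\omega,k})\mid\omega\text{ is a situation}\}\big),\\
r_i'&=r_{i+1}\quad(i\le l),\qquad r_{l+1}'=r_{l+1},\\
\rho'&=\min\big(\rho,\max(0,\,4-9s_3,\,9s_3-5)\big),\\
o_1'&=\min(\rho,q_{\rm acc}),\qquad o_2'=1-\min(\rho,q_{\rm acc}).
\end{align*}
At all times, $o_1\ge0$ and $o_2=1-o_1$.

Suppose that one $q_i$ is $1$, the others are $0$, and all $\beta_k$ are in $\{0,1\}$.
Then exactly one $\chi_\omega$ is $1$, and the others are $0$.
So, the $q_j'$ indicate the next state, and $s_k'$ is $\alpha_{\omega,k}$ clipped to $[0,1]$.
The code of a sequence lies in $[0,\frac13]$ or in $[\frac23,1]$, according as its first bit is $0$ or $1$.
Hence, if $s_k$ is the code of the $k$th stack, then $\beta_k$ is its top bit, and $s_k'$ is the code of the new stack.

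Let $\theta=\code(\gamma)$.
By induction, the variables follow the computation with the certificate $\gamma$, and $\rho$ stays $1$.
So, $o_1(t+1)$ is $1$ if the machine has accepted by time $t$, and $0$ otherwise.

Now, let $\theta\in[0,1]$ be arbitrary and $o_1(t+1)>0$.
Then $\rho(t)>0$.
At all times before $t$, we therefore have $s_3\notin[\frac49,\frac59]$, and so $\beta_3\in\{0,1\}$.
During these steps, $s_3$ stays in $[0,1]$ and changes only when the third stack is popped.
By induction, the first $t$ steps follow the computation for a certificate which starts with the bits read from the third stack.
Since $q_{\rm acc}(t)>0$, this computation accepts.

Thus, $(o_1,o_2)=(1,0)$ at time $t+1$ under the hypothesis of (a), and $(o_1,o_2)=(0,1)$ at all times under the hypothesis of (b).

{\it Step 2: removing fractions and constants.}
For each variable $z$, the quantity $3z'$ is a term $\tau_z$ built from the variables and the constant $1$ using $+$, $-$, $\min$, $\max$; we write $0$ as $1-1$.
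The size of $\tau_z$ is bounded by a constant which depends only on the machine.
We put $Z(t)=3^tz(t)$, and add a variable $D(t)=3^t$.
The four operations are positively homogeneous.
So, $Z'$ is given by $\tau_z$ evaluated on the new variables, with $D$ in place of $1$, and $D'=D+D+D$.

{\it Step 3: removing subtraction.}
Write each new variable $Z$, including $D$, as $Z^+-Z^-$, with $Z^+(0)=Z(0)$ and $Z^-(0)=0$.
Every term then takes the form $P-Q$, where $P$ and $Q$ are built from the variables $Z^\pm$ using only $+$ and $\min$.
This follows by induction from $\max(u,u')=-\min(-u,-u')$ and
\begin{align*}
-(P-Q)&=Q-P,\\
(P_1-Q_1)+(P_2-Q_2)&=(P_1+P_2)-(Q_1+Q_2),\\
\min(P_1-Q_1,P_2-Q_2)&=\min(P_1+Q_2,P_2+Q_1)-(Q_1+Q_2).
\end{align*}
If the update of $Z$ has the form $P-Q$, we update $Z^+$ by $P$ and $Z^-$ by $Q$.
Then $Z^+(t)-Z^-(t)=Z(t)$ for all $t$.
All the values are non-negative, and each initial value is $0$, $1$, or $\theta$.
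This defines the three classes; they contain $D^-$, $D^+$, and $S_3^+$, respectively.

{\it Step 4: passing to truth values.}
Represent each variable $Z^\pm$ by an atom with the value $b^{Z^\pm}$.
The decreasing map $y\mapsto b^y$ turns $+$ into $\sw$, and $\min$ into $\vee$.
By distributivity, every update becomes a non-empty disjunction of strong conjunctions of atoms, still of bounded size.
To make the atoms in each conjunction distinct, replace every atom with a bounded number of copies, which have the same update and the same initial value.
This is the plain system $B_w$.
Let $o_i^+$ and $o_i^-$ be atoms representing the two parts of $o_i$.
At time $t$, the ratio of their values is $b^{3^to_i(t)}$.
So, $o_i^+=o_i^-$ if $o_i(t)=0$, and $o_i^+<o_i^-$ if $o_i(t)=1$.
By Step~1, (a) and (b) hold.
\end{proof}

\end{document}
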